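# Funnel-Based Online Recovery From Bounded Lipschitz Faults: Residual $L_2$ Gain and Recovery Times of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Welikala, Antsaklis and Lin gave a difference matrix inequality (DMI) that bounds the tracking error of a virtual system in proportion to the learned fault. We show that the same DMI, with a feedforward term learned from state measurements, bounds the error of the actual system in terms of a residual. The residual is the fault minus a bounded, Lipschitz, fading-memory map whose values the input can cancel. Bounds on the size, gain and memory of this map must be known but need not be small. The $L_2$ gain from the residual is that of the DMI up to a factor $1+\varepsilon$, with a bias independent of the horizon. If the residual has a known bound $\delta\le r$, the error lies outside $1+\varepsilon$ times the funnel for disturbance level $r$ during only $O(\log(1/r))$ steps. This count extends to families of unmatched faults that, if known, could be uniformly stabilized by bounded corrections. No deterministic controller achieves a smaller order in the worst case. For fully actuated plants with fixed static faults, randomized controllers do, and their optimal expected count is $\Theta(\log(1/r)/\log\log(1/r))$. For faults with fading memory, randomization does not change the order.

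## I. Introduction

### A. Background and motivations

A system has recovered when its state is back near the nominal trajectory, although the fault may still be acting. Song et al. [1] learn the fault with a recurrent equilibrium network (REN) [2] and design a funnel for a virtual copy of the plant driven by the learned signal. Their main results [1, Thms. 2 and 3] derive an $L_2$ bound and an invariant funnel from a DMI.

Both bounds concern the virtual system. Both are also proportional to the learned fault, so they do not shrink as learning improves. We ask what the same DMI can guarantee for the actual plant, and how long recovery must take.

### B. Related work

The funnel synthesis of Kim, Elango and Açıkmeşe [3], on which [1] builds, treats the uncertainty as an arbitrary bounded input. Among learning methods, Boffi, Tu and Slotine [4] obtain constant regret without noise for matched uncertainty that is linear in finitely many parameters. French, Szepesvári and Rogers [5] bound the cost of approximate adaptive control independently of the model size. For nonparametric dynamics, Calliess [6] proves asymptotic tracking guarantees, and Vinod, Israel and Topcu [7] prove sublinear regret.

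The closest results on recovery time are the mistake bounds of Ho, Le, Doyle and Yue [8, Thms. 2.9 and 2.10]. They cover more general objectives, but grow like the inverse robustness margin or like a packing number of the model class. Our bounds are logarithmic or smaller in the accuracy, for an infinite-dimensional class. Like [1], we assume bounded faults. Without boundedness, Xie and Guo [9] show that Lipschitz constants of at least $3/2+\sqrt2$ defeat every controller.

We use several known tools: set-membership prediction [10], switching among consistent models [8], worst-case analysis of projected gradient descent [11], [12], and the sector interpretation of logarithmic quantization [13]. We also use quantitative differentiation in the spirit of [14], the determinant argument of [15], and de Bruijn sequences [16].

### C. Our approach and contributions

Feedback tolerates a model error proportional to the current tracking error. The fault therefore has to be learned only to a fixed relative accuracy on each scale. Moreover, around a random point a Lipschitz map is nearly affine on almost all scales, which lets a randomized controller skip scales. These observations give four results.

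1. Under the DMI of [1], its $L_2$ bound holds for the actual system with the residual in place of the fault, up to a factor $1+\varepsilon$ and a constant (Theorem 1).
2. If the residual has a known bound, the a priori funnel is kept and the time spent outside the smaller funnel is logarithmic (Theorem 2). The time bound extends to unmatched faults that admit uniform designs with bounded corrections (Theorem 3).
3. For fully actuated plants and fixed static faults, randomization gives a sublogarithmic expected time, whose leading coefficient does not depend on the Lipschitz constant (Theorem 4).
4. The orders in Theorems 2 and 4 are optimal. When all directions can be cancelled, so is the leading exponent in the dependence of the constants of Theorems 1 and 2 on the Lipschitz constant (Theorem 5).

Section II states the problem and Section III constructs the learners. Section IV proves the main results. Section V gives examples, and Section VI concludes.

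## II. Background

### A. Notations

We write $|\cdot|$ for the Euclidean or spectral norm and $\log^+=\max\{\log_2,0\}$. For a signal, $\|x\|^2=\sum_{t=0}^{T-1}|x_t|^2$, where $T$ is arbitrary. Time runs over $\mathbb N_0$, and the upper bounds also hold on finite horizons. We often use the volume bound: a ball of radius $R$ in $\mathbb R^n$ contains at most $(1+2R/s)^n$ points at mutual distances exceeding $s$.

### B. Problem Formulation

The plant is $x_{t+1}=\bar f(t,x_t,u_t)+\Delta_t\in\mathbb R^n$. The map $\bar f$ is known and the state is measured, so $\Delta_t$ is available at time $t+1$. The deviations $\eta=x-\bar x$ and $\xi=u-\bar u$ from a nominal trajectory satisfy

$$\eta_{t+1}=F_t(\eta_t,\xi_t)+\Delta_t \tag{1}$$

with $F_t$ known. As in [1], we assume the Lur'e representation

$$\eta_{t+1}=A_t\eta_t+B_t\xi_t+Ep_t+\Delta_t,\qquad |p_t|\le\gamma_{1t}|C\eta_t+D\xi_t+G\Delta_t| \tag{2}$$

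at all points visited. Put $A_t^{cl}=A_t+B_tK_t$ and $C_t^{cl}=C+DK_t$.

**Assumption 1** (the DMI of [1]). There are $\alpha\in(0,1]$, $\gamma>0$, $\kappa_t>0$, $K_t$ and $P_t\succeq\underline pI\succ0$ such that

$$\begin{bmatrix}\alpha P_t&0&0&P_t(A_t^{cl})^\top&P_t(C_t^{cl})^\top&P_t\\ \star&\kappa_tI&0&\kappa_tE^\top&0&0\\ \star&\star&\gamma I&I&G^\top&0\\ \star&\star&\star&P_{t+1}&0&0\\ \star&\star&\star&\star&\kappa_t\gamma_{1t}^{-2}I&0\\ \star&\star&\star&\star&\star&\gamma I\end{bmatrix}\succeq0.$$

Let $\nu_t=(\eta_t^\top P_t^{-1}\eta_t)^{1/2}$. The Schur complement of the last three blocks shows that every step of (2) with $\xi_t=K_t\eta_t$ and $\Delta_t=w$ satisfies

$$\nu_{t+1}^2\le\alpha\nu_t^2-\gamma^{-1}|\eta_t|^2+\gamma|w|^2\le a\nu_t^2+\gamma|w|^2,\qquad a=\alpha-\underline p/\gamma. \tag{3}$$

Taking $w=0$ shows that $|\eta_t|\le\sqrt\gamma\,\nu_t$ and $a\in[0,1)$. With $\beta=\sqrt{\gamma/(1-a)}$, summation and iteration of (3) give

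$$\|\eta\|\le\sqrt\gamma\,\nu_0+\gamma\|w\|,\qquad \nu_t\le\max\{\nu_0,\ \beta\sup_k|w_k|\}. \tag{4}$$

Theorems 2 and 3 of [1], the latter read with a constant funnel level, are (4) for the virtual system, with $w$ equal to the whole learned fault. The funnel coefficient in [1] is at least $\beta$.

Fix a subspace $\mathcal S\subseteq\mathbb R^n$ of *cancellable directions*. This means that there are matrices $W_t$ with $B_tW_ty=y$ and $DW_ty=Gy$ for all $y\in\mathcal S$. The choice $\mathcal S=\{0\}$ is always allowed. If $B_t=B$ and $D=G=0$, one can take the range of $B$.

A *history* is a finitely supported sequence $z=(z^0,z^1,\dots)$ in $\mathbb R^n$. The history at time $t$ is $z_t=(\eta_t,\dots,\eta_0,0,\dots)$. For known $L\ge1$, $\rho\in(0,1)$ and $M\ge0$, define

$$\omega(z,z')=L\sup_k\rho^k|z^k-z'^k|.$$

Let $\mathcal G(\mathcal S)$ consist of the maps $g$ from histories to $\mathcal S$ with $|g|\le M$ and $|g(z)-g(z')|\le\omega(z,z')$.

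Theorem 1 makes no assumption on $\Delta$. Theorems 2 and 3 use the following one.

**Assumption 2.** For known $\delta,\sigma\ge0$ and an unknown $g\in\mathcal G(\mathcal S)$,

$$\Delta_t=y_t+d_t,\quad y_t\in\mathcal S,\quad|y_t|\le M,\quad|y_t-g(z_t)|\le\sigma\rho^t,\quad|d_t|\le\delta.$$

We write $\delta_t=\delta+2\sigma\rho^t$. Every fault bounded by $\delta$ satisfies Assumption 2 with $M=\sigma=0$.

## III. Multiscale Unknown Dynamics Identification

We first show that the class covers the models of [1]. Consider a REN with hidden state $\zeta$ that satisfies [1, Thm. 1] with $(Q,S,R)=(-\gamma_R^{-1}I,0,\gamma_RI)$. The differences of any two of its trajectories, marked by tildes, satisfy [2]

$$|\tilde\zeta_{t+1}|_*^2\le\bar\alpha^2|\tilde\zeta_t|_*^2+\gamma_R|\tilde x_t|^2-\gamma_R^{-1}|\tilde y_t|^2 \tag{5}$$

in a weighted Euclidean norm $|\cdot|_*$. The matrix inequality there is strict, so we may take $\bar\alpha<1$.

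**Lemma 1.** Let $y_t\in\mathcal S$, with $|y_t|\le M$, be the output of such a REN driven by $x_t$. Suppose $\bar\alpha<\rho$ and $|\bar x_t-x^*|\le\bar c\rho^t$. Then $|y_t-g(z_t)|\le\sigma\rho^t$ for some $g\in\mathcal G(\mathcal S)$, where

$$L=\max\{1,\ \gamma_R(1-\bar\alpha^2/\rho^2)^{-1/2}\},\qquad\sigma=\sqrt{\gamma_R}\,|\zeta_0-\zeta^*|_*+L\bar c,$$

and $\zeta^*$ is the hidden equilibrium for the constant input $x^*$.

*Proof.* The equilibrium exists by contraction. Iterating (5) gives

$$|\tilde y_t|^2\le\gamma_R\bar\alpha^{2t}|\tilde\zeta_0|_*^2+\gamma_R^2\sum_{k\le t}\bar\alpha^{2k}|\tilde x_{t-k}|^2.$$

Hence $|\tilde y_t|\le\sqrt{\gamma_R}\rho^t|\tilde\zeta_0|_*+L\max_k\rho^k|\tilde x_{t-k}|$.

Given $z$, start the REN at $\zeta^*$ and feed it the inputs $x^*+z^k$ in decreasing order of $k$. Let $g(z)$ be the projection of the last output onto the ball of radius $M$ in $\mathcal S$. Projection is nonexpansive, so the last inequality gives both $g\in\mathcal G(\mathcal S)$ and the stated bound. ∎

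The condition on $\bar x$ holds whenever the nominal trajectory ends at an equilibrium, as in [1].

Fix $\lambda\in(\rho,1)$ and put $|z|_\lambda=\sup_k\lambda^k|z^k|$.

**Lemma 2.** For $s,\chi>0$, the ball $|z|_\lambda\le s$ can be partitioned into at most

$$\mathcal N(\chi)=\prod_{k\ge0}\left\lceil2\sqrt nL(\rho/\lambda)^k/\chi\right\rceil^n$$

cells of $\omega$-diameter at most $\chi s$. As $L\to\infty$,

$$\ln\mathcal N(\chi)=\frac{n\ln^2L}{2\ln(\lambda/\rho)}+O(\ln L).$$

*Proof.* The entry $z^k$ lies in a cube of side $2s\lambda^{-k}$. Divide each side into the number of equal parts given by the $k$th ceiling. The factors exceeding one have logarithms $n(\ln L-k\ln(\lambda/\rho))+O(1)$, and summing them gives the asymptotics. ∎

Each learner below produces a prediction $\hat\Delta_t$ at time $t$. Its error is $w_t=\Delta_t-\hat\Delta_t$.

**Gradient learner.** If $M=0$, put $\hat\Delta_t=0$. Otherwise fix $\varepsilon\in(0,1]$ and set

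$$\mu=\varepsilon/4,\qquad\chi=\mu\sqrt{1-\lambda^2}/\gamma,\qquad R_j=2^{1-j}M/\chi\quad(j\ge0).$$

Partition each shell $R_j/2<|z|_\lambda\le R_j$ into at most $\mathcal N(\chi/2)$ cells of diameter at most $\chi R_j/2$.

The parameter $\vartheta$ has one global block, confined to the ball of radius $M$ in $\mathcal S$. It also has one block for each cell of shell $j$, confined to the ball of radius $\min\{2M,LR_j\}$ in $\mathcal S$. Let $h_\vartheta(z)$ be the global block plus the block of the cell containing $z$, if there is such a cell.

Start from $\vartheta=0$ and predict $\hat\Delta_t=h_\vartheta(z_t)$. Then add $\mu\Pi_{\mathcal S}w_t$ to each block used, where $\Pi_{\mathcal S}$ is the orthogonal projection, and project the block back onto its ball. The sum $\Omega$ of the squared radii of all the balls is finite:

$$\Omega\le M^2\left[1+4\mathcal N(\chi/2)\left(3+\log^+(L/\chi)\right)\right]. \tag{6}$$

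**Lemma 3.** Let $g_t\in\mathcal G(\mathcal S)$ be constant on each of $n_s$ intervals partitioning $\{0,\dots,T-1\}$, and let $d_t=\Delta_t-g_t(z_t)$. Then

$$(1-\mu)\|w\|\le\|d\|+\frac\mu\gamma\|\eta\|+\sqrt{2n_s\Omega/\mu}.$$

*Proof.* For $g\in\mathcal G(\mathcal S)$, define an admissible parameter $\vartheta^g$. Its global block is $g(0)$, and the block of each cell is $g(z')-g(0)$ for some point $z'$ of that cell. Then

$$|g(z)-h_{\vartheta^g}(z)|\le\chi|z|_\lambda\quad\text{for all }z.$$

On the shells this follows from the cell diameters. Beyond them it follows from $2M=\chi R_0$, and at $z=0$ it is trivial.

Put $e_t=\Delta_t-h_{\vartheta^{g_t}}(z_t)$. Since $\sum_t|z_t|_\lambda^2\le\|\eta\|^2/(1-\lambda^2)$, we have $\|e\|\le\|d\|+\mu\|\eta\|/\gamma$.

On an interval where $g_t=g$, let $\Phi_t\le4\Omega$ be the squared distance from the current parameter to $\vartheta^g$. At most two blocks are updated, and $w_t-e_t\in\mathcal S$. Therefore

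$$\Phi_{t+1}\le\Phi_t-2\mu\,w_t^\top(w_t-e_t)+2\mu^2|w_t|^2.$$

Summing over all intervals gives $(1-\mu)\|w\|^2\le\|w\|\|e\|+2n_s\Omega/\mu$. Solving this quadratic inequality proves the lemma. ∎

**Set-membership learner.** Let $\hat\Delta_t$ be the point of least norm in the closed convex set

$$\mathcal C_t=\{y\in\mathcal S:\ |y-\Delta_\tau|\le\delta_\tau+\omega(z_t,z_\tau)\ \text{for all }\tau<t\}. \tag{7}$$

Under Assumption 2, the triangle inequality gives $y_t\in\mathcal C_t$. The projection inequality then gives $|\hat\Delta_t|^2+|y_t-\hat\Delta_t|^2\le|y_t|^2$, so

$$|\hat\Delta_t|\le M,\qquad|w_t|\le M+\delta. \tag{8}$$

## IV. Funnel-Based Recovery Control of the Actual System

### A. Closed-Loop Dynamics

We apply

$$\xi_t=K_t\eta_t-W_t\hat\Delta_t. \tag{9}$$

Since $\hat\Delta_t\in\mathcal S$, the system (2) becomes

$$\eta_{t+1}=A_t^{cl}\eta_t+Ep_t+w_t,\qquad|p_t|\le\gamma_{1t}|C_t^{cl}\eta_t+Gw_t|.$$

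Thus (3) and (4) hold for the actual system, with $w$ the prediction error.

### B. Stability Analysis of the Closed-Loop System

**Theorem 1.** Under Assumption 1, use (9) with the gradient learner. For every fault signal $\Delta$, every $T$, and every sequence $g_t\in\mathcal G(\mathcal S)$ with at most $n_s-1$ changes,

$$\|\eta\|\le(1+\varepsilon)\left[\sqrt\gamma\,\nu_0+\gamma\Big(\sum_{t<T}|\Delta_t-g_t(z_t)|^2\Big)^{1/2}\right]+C_1M\sqrt{n_s}. \tag{10}$$

The constant $C_1$ depends only on $n,L,\rho,\lambda,\gamma,\varepsilon$.

*Proof.* Substituting Lemma 3 into (4) gives

$$(1-2\mu)\|\eta\|\le\sqrt\gamma\,\nu_0+\gamma\|d\|+\gamma\sqrt{2n_s\Omega/\mu}.$$

We have $(1-2\mu)^{-1}\le1+\varepsilon\le2$. So we may take $C_1^2$ to be $32\gamma^2/\varepsilon$ times the bracket in (6). ∎

**Remark 1.** Taking $M=0$ and $\varepsilon\to0$ returns the $L_2$ bound of [1]. For $M>0$, the sequence $g_t$ may be chosen in hindsight, and its changes model repeated attacks. If there are finitely many changes and the residual is square summable, then $\eta_t\to0$ even when the fault persists. No small-gain relation between $L$ and $\gamma$ is required.

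### C. Invariant Funnels and Recovery Time

We measure recovery time by the number of steps spent outside a target funnel. These steps need not be consecutive.

The next lemma serves both matched and unmatched faults. In it, $\beta>0$ and $c\ge1$ are arbitrary. Fix $\varepsilon\in(0,1]$, put $\theta=\varepsilon/(32c)$, and let $H$ be the least integer with $c\lambda^H\le\varepsilon/8$. Define

$$\bar\nu_t=\max_{k\le t}\lambda^{t-k}\nu_k,\qquad s_t=\max\{\bar\nu_t,\ \beta\delta,\ 16\beta\sigma\lambda^t/\theta\}.$$

These definitions give

$$\lambda s_t\le s_{t+1}\le\max\{s_t,\nu_{t+1}\},\quad|z_t|_\lambda\le\sqrt\gamma\,s_t,\quad\beta\delta_t\le\beta\delta+\theta s_t/8\le2s_t. \tag{11}$$

Call $t$ an *alarm* if $\beta|w_t|>\beta\delta+\theta s_t$.

**Lemma 4.** Let Assumption 1 hold. Suppose $|\Delta_t-g(z_t)|\le\delta_t$ for some $g\in\mathcal G(\mathbb R^n)$, and $s_t\le R$ for all $t$. Suppose also that:

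- (i) $|\hat\Delta_t-\Delta_\tau|\le\delta_\tau+\omega(z_t,z_\tau)$ for every alarm $\tau<t$;
- (ii) $\beta|\hat\Delta_t-\Delta_{t-1}|\le2s_{t-1}+\beta\omega(z_t,z_{t-1})$ for $t\ge1$;
- (iii) $\nu_t\le c\lambda^{t-\tau}\bar\nu_\tau+\beta\max_{\tau\le k<t}|w_k|$ whenever $\tau<t$ and none of $\tau,\dots,t-2$ is an alarm.

Then for every $r>0$ with $r\ge\delta$,

$$\#\{t:\nu_t>(1+\varepsilon)\beta r\}\le C_2\left(1+\log^+\frac R{\beta r}\right), \tag{12}$$

where $C_2$ depends only on $n,L,\rho,\lambda,\gamma,\beta,c,\varepsilon$.

*Proof.* **Step 1: alarms on one scale.** Fix $s>0$ and consider the alarms with $s\le s_t<2s$. By (11) and Lemma 2, their histories lie in at most $\mathcal N(\theta/(8\beta\sqrt\gamma))$ cells of diameter at most $\theta s/(4\beta)$. For two such alarms $\tau<t$ in one cell, (i) and (11) give

$$\beta|\hat\Delta_t-\Delta_\tau|\le\beta\delta+\theta s/2,\qquad\text{whereas}\qquad\beta|\hat\Delta_\tau-\Delta_\tau|>\beta\delta+\theta s.$$

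The points $\beta\hat\Delta_t$ belonging to one cell are therefore more than $\theta s/2$ apart. All but the first lie in a ball of radius $\beta\delta+\theta s/2\le5s/2$. By the volume bound, the number of these alarms is at most

$$N_a=(12/\theta)^n\,\mathcal N\big(\theta/(8\beta\sqrt\gamma)\big).$$

**Step 2: bounded growth.** For $t\ge1$, (11) gives

$$\omega(z_t,z_{t-1})\le2L\sqrt\gamma\,s_t/\lambda,\qquad\beta|\Delta_t-\Delta_{t-1}|\le4s_{t-1}+\beta\omega(z_t,z_{t-1}).$$

With (ii), we obtain $\beta|w_t|\le(6+4\beta L\sqrt\gamma)s_t/\lambda$. The one-step case of (iii) then yields

$$s_{t+1}\le\Lambda s_t,\qquad\Lambda=c+(6+4\beta L\sqrt\gamma)/\lambda.$$

**Step 3: contraction without alarms.** Suppose $[\tau,\tau+H)$ contains no alarm, and let $m=\max_{\tau\le k\le\tau+H}s_k$. By (iii),

$$\nu_k\le c\lambda^{k-\tau}s_\tau+\beta\delta+\theta m\qquad(\tau<k\le\tau+H).$$

Hence $m\le(c+1)s_\tau+\theta m$, so $m\le4cs_\tau$. Substituting into the definition of $s_{\tau+H}$ gives

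$$s_{\tau+H}\le\beta\delta+(c\lambda^H+4c\theta)s_\tau\le\beta r+\varepsilon s_\tau/4.$$

**Step 4: counting.** Put $\ell=\log^+(R/(\beta r))$, $b=H\log_2\Lambda$ and $\psi_t=\log^+(s_t/(2\beta r))\in[0,\ell]$. Each $t>H$ is of one of three types.

1. If $s_t\le(1+\varepsilon)\beta r$, then $\psi_t=0\le\psi_{t-H}$.
2. If $s_t>(1+\varepsilon)\beta r$ and $[t-H,t)$ has no alarm, Step 3 gives $s_{t-H}>4\beta r$ and $s_t\le s_{t-H}/2$. Thus $\psi_t\le\psi_{t-H}-1$.
3. Otherwise, Step 2 gives $\psi_t\le\psi_{t-H}+b$, and $[t-H,t)$ contains an alarm $k$ with $s_k\ge\Lambda^{-H}\beta r$.

By Step 1, the number of times of the third type is $n_3\le HN_a(1+\ell+b)$. The partial sums of $\psi_t-\psi_{t-H}$ are at least $-H\ell$, so there are at most $H\ell+bn_3$ times of the second type. Adding the first $H+1$ times and using $\nu_t\le s_t$ proves (12) with $C_2=3HN_a(1+b)^2$. ∎

**Theorem 2.** Under Assumptions 1 and 2, use (9) with the set-membership learner, and let $\beta$ be as in (4).

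(a) Every funnel $\{\nu_t\le R'\}$ with $R'\ge\beta(M+\delta)$ is invariant for the actual system.

(b) For all $\varepsilon\in(0,1]$ and all $r>0$ with $r\ge\delta$, the bound (12) holds with

$$R=\max\{\nu_0,\ \beta(M+\delta),\ 512\beta\sigma/\varepsilon\}.$$

In particular, $\limsup_t\nu_t\le\beta\delta$.

*Proof.* Part (a) follows from (3) and (8). For (b), apply Lemma 4 with $c=1$ and $\lambda\ge\sqrt a$. Part (a) gives $s_t\le R$. Conditions (i) and (ii) follow from (7) and (11), and (iii) follows by iterating (3). The controller depends on neither $\varepsilon$ nor $r$, which gives the last statement. ∎

**Remark 2.** The a priori bound on the fault is $M+\delta$, so (a) retains the funnel of [1]. Part (b) removes $M$ from its radius. Any input constraints must leave room for the feedforward term. Its norm is at most $M|W_t|$ here, and at most $3M|W_t|$ in Theorem 1.

An unmatched fault cannot be cancelled directly. The natural benchmark is then a controller that knows the fault.

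**Theorem 3.** Let Assumption 1 hold, and let Assumption 2 hold with $\mathbb R^n$ in place of $\mathcal S$ and with $g$ in a known family $\mathcal H\subseteq\mathcal G(\mathbb R^n)$. Suppose each $h\in\mathcal H$ has a feedback $\xi_t=K_t\eta_t+\pi_h(t,z_t)$ with

$$|B_t\pi_h|+\gamma_{1t}|E||D\pi_h|\le U.$$

Suppose also that, whenever this feedback is used at times $\tau,\dots,t-1$,

$$\nu_t\le c\lambda^{t-\tau}\bar\nu_\tau+\beta_*\max_{\tau\le k<t}|\Delta_k-h(z_k)|. \tag{13}$$

Here $U$, $c\ge1$, $\lambda\in(\rho,1)$ and $\beta_*>0$ do not depend on $h$. Then for each $\varepsilon\in(0,1]$ there is a controller, not depending on $g$, for which

$$\nu_t\le R_*:=\max\left\{\nu_0,\ \frac{\sqrt\gamma(M+\delta)+U/\sqrt{\underline p}}{1-\sqrt a}\right\}\quad\text{for all }t.$$

It satisfies (12) with $\beta=\beta_*$ and $R=\max\{R_*,\beta_*\delta,16\beta_*\sigma/\theta\}$.

*Proof.* Define alarms using $\beta_*$. Keep a model $h\in\mathcal H$, apply its feedback, and put $\hat\Delta_t=h(z_t)$. After each alarm, replace $h$ by a model satisfying $|\Delta_\tau-h(z_\tau)|\le\delta_\tau$ at all alarms so far. The true $g$ is always a candidate.

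Let $p'$ be the projection of $p_t$ onto the ball of radius $\gamma_{1t}|C_t^{cl}\eta_t+G\Delta_t|$ about the origin. Then $|p_t-p'|\le\gamma_{1t}|D\pi_h|$, so $\eta_{t+1}$ is within $U$ of a successor to which (3) applies. Hence

$$\nu_{t+1}\le\sqrt a\,\nu_t+\sqrt\gamma(M+\delta)+U/\sqrt{\underline p},$$

which gives $\nu_t\le R_*$.

Condition (i) of Lemma 4 holds by the choice of models. For (ii), if $t-1$ is an alarm, the new model has error at most $\delta_{t-1}$ there. If it is not, the model is unchanged and has error at most $\delta+\theta s_{t-1}/\beta_*$ there. In both cases the Lipschitz property gives (ii). The model changes only after alarms, so (13) gives (iii). ∎

### D. Faster Recovery by Randomization

Call the plant *fully actuated* if every $F_t(\eta,\cdot)$ is onto $\mathbb R^n$. Call a fault map *static* if it depends only on $\eta_t$. Write

$$\mathcal T(r)=\#\{t:|\eta_t|>r\},\qquad X=\ln(M/r).$$

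**Theorem 4.** Let the plant be fully actuated, let $\varepsilon\in(0,1]$, and let $r/M>0$ be sufficiently small in terms of $n,L,\varepsilon$. There is a controller, depending on $r$ and using one random vector, with the following property.

Suppose $\Delta_t=g(\eta_t)+d_t$, where $g:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz, bounded by $M$, and fixed before the random draw. Suppose $|d_t|\le r$, where $d_t$ may depend on the draw. Then $|\eta_t|\le(1+\varepsilon)M$ for all $t\ge1$, and

$$\mathbb E\,\mathcal T((1+\varepsilon)r)\le6(n+3)^3\frac X{\ln X}.$$

In this subsection, implied constants depend only on $n,L,\varepsilon$. Set

$$k=\lfloor X^{1/(n+3)^2}\rfloor,\qquad\ell_j=2Mk^{-j},$$

and let $J$ be the largest integer with $\ell_{J+2}\ge r$. As $X\to\infty$, we have $k\to\infty$ and $J\sim(n+3)^2X/\ln X$.

Draw $Y$ uniformly from $[0,\ell_1]^n$, and let $\mathcal B_j$ be the closed ball of radius $\ell_j$ about $Y$. Put $c_0=5n^2L$. Call level $j$ *flat* if some affine map with Lipschitz constant at most $\sqrt nL$ is within $c_0\ell_{j+2}$ of $g$ on $\mathcal B_j$.

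**Lemma 5.** The expected number of nonflat levels in $\{0,\dots,J\}$ is $O(Jk^{-n-1}+k^{(n+2)(n+3)})$.

*Proof.* Subdivide $[0,\ell_1]^n$ repeatedly into $k^n$ equal cubes, and let $Q_i$ be the cube of side $\ell_i$ containing $Y$. For a cube $Q$, define a matrix $\Gamma(Q)$. Its $l$th column is the mean of $g$ on the upper face normal to the $l$th axis, minus the mean on the lower face, divided by the side length.

Then $|\Gamma(Q)|_F\le\sqrt nL$ in the Frobenius norm. By telescoping, $\Gamma(Q)$ is the average of $\Gamma$ over the children of $Q$. Thus $\Gamma(Q_i)$ is a bounded martingale. With $q=n+3$, orthogonality of its increments gives

$$\sum_i\mathbb E|\Gamma(Q_{i+q})-\Gamma(Q_i)|_F^2\le qnL^2.$$

Call $Q_i$ *rough* if one of its $k^{nq}$ descendants $Q'$ at depth $q$ has $|\Gamma(Q')-\Gamma(Q_i)|_F>Lk^{-q}$. Given a rough $Q_i$, the conditional expectation of the $i$th squared difference is at least $L^2k^{-(n+2)q}$. The expected number of rough $Q_i$ is therefore at most $qnk^{(n+2)q}$.

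Suppose $Q_i$ is not rough, and let $u(x)=g(x)-\Gamma(Q_i)x$. Along an axis-parallel row of $k^q$ descendants, the means of $u$ on the transverse faces change by at most $L\ell_{i+q}$ in total. Since $u$ is $(1+\sqrt n)L$-Lipschitz, it varies on the row by at most

$$\big(1+2\sqrt n(1+\sqrt n)\big)L\ell_{i+q}\le5nL\ell_{i+q}.$$

Any two points of $Q_i$ are joined by $n$ axis-parallel segments, so $u$ varies by at most $c_0\ell_{i+q}$ on $Q_i$.

Hence a level $j\ge n+2$ is flat if $Q_{j-n-1}$ is not rough and contains $\mathcal B_j$. The containment fails with probability at most $2nk^{-n-1}$. ∎

Use the set (7) with $\mathcal S=\mathbb R^n$, $\delta_\tau=r$, and $L|\eta_t-\eta_\tau|$ in place of $\omega$. It contains $g(\eta_t)$, and every prediction in it satisfies

$$|w_t|\le3r+2L|\eta_t-\eta_\tau|\qquad(\tau<t). \tag{14}$$

To *aim at* $v$ means to choose $\xi_t$ with $F_t(\eta_t,\xi_t)=v-\hat\Delta_t$, so that $\eta_{t+1}=v+w_t$.

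**Algorithm 1.** Predict the least-norm point of $\mathcal C_t$ unless rule 2 applies. At time $0$, aim at $Y$ and enter level $0$.

1. At level $j<J$, aim at $Y$. Move to the largest level $j'\le j+1$ with $\eta_{t+1}\in\mathcal B_{j'}$. Call the step a *miss* if $|w_t|>\ell_{j+1}$.
2. At a level $3\le j<J$, look for an affine $f$, with Lipschitz constant at most $\sqrt nL$, such that $|f(\eta_\tau)-\Delta_\tau|\le(c_0+1)\ell_{j+2}$ at all earlier misses of that level. If one exists, take the one of least coefficient norm and predict the projection of $f(\eta_t)$ onto $\mathcal C_t$.
3. At level $J$, aim at $0$ and enter holding mode.
4. In holding mode, aim at $0$ if $|\eta_t|\le\ell_{J-2}$. Otherwise *exit*: aim at $Y$ and move to the largest level $j\le J$ with $\eta_{t+1}\in\mathcal B_j$.

*Proof of Theorem 4.* **Size of errors.** Level $j-1$ is visited before level $j$. At a level $j\ge3$, (14) therefore gives

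$$|w_t|\le3r+4L\ell_{j-1}\le\ell_{j-2}.$$

At all other steps, the least-norm prediction gives $|w_t|\le M+r\le\ell_0$, as in (8). So the algorithm is well defined, and $|\eta_t|\le|Y|+M+r\le(1+\varepsilon)M$ for $t\ge1$. A miss lowers the level by at most two. Every other step below level $J$ raises it by one.

**Misses at any level.** By (14), the states at the misses of level $j$ are more than $\ell_{j+1}/(4L)$ apart. They lie in $\mathcal B_j$, so there are $O(k^n)$ of them.

**Misses at a flat level $j\ge3$.** The affine map $f^*$ that witnesses flatness always qualifies in rule 2. Let $x_i$ and $f_i$ be the state and the selected map at the $i$th miss. Projection onto $\mathcal C_t$ does not increase the distance to $g(\eta_t)$. Hence

$$|(f_i-f^*)(x_l)|\le2(c_0+1)\ell_{j+2}\quad(l<i),\qquad|(f_i-f^*)(x_i)|\ge(k-c_0-1)\ell_{j+2}.$$

Put $v_i=(x_i-x_1)/\ell_{j+2}$, so that $|v_i|\le2k^2$. For $i\ge2$, a suitable unit combination of the rows of the linear part of $f_i-f^*$ is a vector $u_i$ with

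$$|u_i|=O(1),\qquad|u_i^\top v_l|=O(1)\quad(l<i),\qquad u_i^\top v_i\ge k/2.$$

Let $\Sigma_i=I+\sum_{l<i}v_lv_l^\top$. For $2\le i\le2n+2$, the Cauchy–Schwarz inequality gives

$$\frac{\det\Sigma_{i+1}}{\det\Sigma_i}=1+v_i^\top\Sigma_i^{-1}v_i\ge\frac{(u_i^\top v_i)^2}{u_i^\top\Sigma_iu_i}\ge c'k^2$$

for a constant $c'>0$. If there were $2n+2$ misses, then $\det\Sigma_{2n+3}\ge(c'k^2)^{2n+1}$. For large $k$ this contradicts $\det\Sigma_{2n+3}=O(k^{4n})$. So there are at most $2n+1$ misses.

Flatness depends only on $g$ and $Y$. By Lemma 5, the total number $N_m$ of misses therefore satisfies

$$\mathbb EN_m\le(2n+1)J+O\big(J/k+k^{(n+3)^2-3}\big)=(2n+1+o(1))J.$$

**Holding mode.** Let $N_h$ count the holding steps with $|\eta_t|\le\ell_{J-2}$ and $|w_t|>(1+\varepsilon)r$. Since $\ell_{J-2}<k^5r$, this ball splits into $O(k^{5n})$ cells of diameter at most $\varepsilon r/(2L)$. Two such steps $\tau<t$ in one cell satisfy

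$$|\hat\Delta_t-\Delta_\tau|\le(1+\varepsilon/2)r,\qquad|\hat\Delta_t-\hat\Delta_\tau|>\varepsilon r/2.$$

The volume bound allows $O(1)$ such steps per cell. Hence $N_h=O(k^{5n})=o(J)$.

Holding mode is always entered inside this ball, so every exit immediately follows one of these steps. Unless that step was the very first holding step, (14) places the exit state within $\ell_{J-3}$ of $0$. A second use of (14) then places the next state in $\mathcal B_{J-4}$. So all exits but at most one lose at most four levels.

**Total.** The number of upward moves is at most $2J+2N_m+4N_h$. Add the misses, the visits to level $J$, the exits, the $N_h$ holding steps and the initial times. This gives

$$\mathcal T((1+\varepsilon)r)\le2J+3N_m+7N_h+3.$$

The expectation is at most $(6n+5+o(1))J$, which proves the theorem. ∎

### E. Lower Bounds

Put $\Psi(L)=n\ln^2L/(2\ln(1/\rho))$.

**Theorem 5.** Consider any plant (1) with $\eta_0=0$, any causal controller, and faults $\Delta_t=g(z_t)$ with $g\in\mathcal G(\mathcal S)$. Assume $M>0$ and $\mathcal S\ne\{0\}$.

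(a) If the controller is deterministic, some static $g$ gives $|\eta_t|\ge M4^{-t}$ for all $t\ge1$.

(b) If it is randomized, some static $g$ gives $\mathbb E\mathcal T(r)\ge(1/6-o(1))X/\ln X$ as $r\to0$.

(c) If it is randomized, some $g$ gives $\mathbb E\mathcal T(r)\ge(1/4-o(1))X/\ln(1/\rho)$ as $r\to0$.

(d) If it is deterministic and $\mathcal S=\mathbb R^n$, some $g$ gives $|\eta_t|\ge M/2$ for $1\le t\le T_L$, where $\ln T_L\ge(1-o(1))\Psi(L)$ as $L\to\infty$.

In (b) and (c), $g$ may depend on $r$ but not on the controller's random seed.

*Proof.* Fix a unit vector $e\in\mathcal S$. In (a) and (b), write $x_t=e^\top\eta_t$ and take $\Delta_t=\varphi(x_t)e$, with $\varphi$ 1-Lipschitz and bounded by $M$.

**(a)** Let $b_t=M4^{-t}$. We choose values $\varphi_t\in[-M,M]$ successively, maintaining

$$|x_i-x_j|\ge b_t\quad(i<j\le t),\qquad|\varphi_i-\varphi_j|\le|x_i-x_j|-b_t\quad(i<j<t).$$

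Intersect $[-M,M]$ with the intervals of center $\varphi_i$ and radius $|x_t-x_i|$, for $i<t$. By these inequalities, every upper endpoint exceeds every lower endpoint by at least $b_t$. So the intersection contains an interval of length $b_t$.

Restrict $\varphi_t$ to the middle half of that interval. This preserves the second inequality with $b_{t+1}$. The point $x_{t+1}$ then ranges over a closed interval of length $b_t/2$. The open $b_t/4$-neighborhoods of $x_0,\dots,x_t$ are disjoint and cannot cover it, so we can also preserve the first inequality.

Extend the chosen values to a 1-Lipschitz function and clip it to $[-M,M]$. Since $x_0=0$, the claim follows.

**(b)** Fix $T$, and put $b_j=(M/2)(16T^3)^{-j}$ and $h_j=2Tb_j$. Let $\varphi=\sum_{j<T}\varphi_j$, where $\varphi_j$ linearly interpolates independent uniform values in $[-b_j,b_j]$ on the grid $h_j\mathbb Z$. Each summand is $1/T$-Lipschitz, and $|\varphi|\le M$.

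Let $\mathcal E_t$ be the event that $|x_t-x_i|>2h_t$ for all $i<t$. Condition on the seed and on all grid values used before time $t<T$. On $\mathcal E_t$, the node of $h_t\mathbb Z$ nearest to $x_t$ is unused and has interpolation weight at least $1/2$. Hence $x_{t+1}$ has conditional density at most $1/b_t$, and

$$\Pr(\mathcal E_t\setminus\mathcal E_{t+1})\le4Th_{t+1}/b_t=1/(2T).$$

With probability at least $1/2$, all of $\mathcal E_1,\dots,\mathcal E_T$ occur. In that case $|\eta_t|>M(16T^3)^{-T}$ for $1\le t\le T$. Take the largest $T$ with $(16T^3)^T\le M/r$, so that $T\sim X/(3\ln X)$, and average over $\varphi$.

**(c)** Put $b_0=M/2$ and $b_k=b_0\rho^{k-1}/(k(k+1))$ for $k\ge1$. With independent uniform signs $\epsilon_k$, let

$$g(z)=\Big[\epsilon_0b_0+\sum_{k\ge1}\epsilon_kb_k\min\{1,|z^{k-1}|/b_0\}\Big]e.$$

Since $\sum_k1/(k(k+1))=1$, this map lies in $\mathcal G(\mathcal S)$. At $z_t$, all terms with $k>t$ vanish.

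With probability at least $1/2$ we have $|\eta_1|\ge b_0$. On this event, for $t\ge1$, the state $\eta_{t+1}$ is $\epsilon_tb_te$ plus a vector determined by the seed and the earlier signs. Thus $\Pr(|\eta_{t+1}|\ge b_t)\ge1/4$. Sum over the $t$ with $b_t>r$ and average over the signs.

**(d)** Fix an even $Q\ge4$ and the alphabet $\{0,2,\dots,Q-2\}$. For $j\ge1$ let

$$m_j=\#\{k\ge0:L\rho^k\ge2\sqrt nQ^j\}.$$

Use one stream of letters for each pair $(i,j)$ with $i\le n$ and $m_j\ge1$. Consider the directed graph whose vertices are tuples of words of lengths $m_j-1$, and whose edges shift one new letter into every stream. It is strongly connected and balanced, so it has an Euler circuit. This gives periodic streams $a_{ij}(t)$ whose joint windows $(a_{ij}(t-k))_{k<m_j}$ are distinct at $T_L=(Q/2)^{n\sum_jm_j}$ consecutive times.

Put $\ell=2M/\sqrt n$. For $1\le t\le T_L$, choose $\Delta_{t-1}\in[-\ell/2,\ell/2]^n$ so that the $i$th coordinate of $\eta_t$ is congruent modulo $\ell$ to

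$$\frac\ell4+\frac\ell2\sum_ja_{ij}(t)Q^{-j}\in[\ell/4,3\ell/4).$$

Then $|\Delta_{t-1}|\le M$ and $|\eta_t|\ge M/2$. Two states whose letters differ in stream $(i,j)$ are at least $\ell Q^{-j}/2$ apart.

Let $0\le\tau<t<T_L$. Their windows differ in some stream $(i,j)$ at a lag $k<m_j$. If $k<\tau$, this lag gives $\omega(z_t,z_\tau)\ge L\rho^k\ell Q^{-j}/2\ge2M$. If $k\ge\tau$, comparing $\eta_{t-\tau}$ with $\eta_0=0$ gives $\omega(z_t,z_\tau)\ge L\rho^\tau M/2\ge2M$.

The summands of

$$g(z)=\sum_{t<T_L}\Delta_t\max\{0,1-\omega(z,z_t)/M\}$$

are therefore nonzero on disjoint balls, and each is 1-Lipschitz for $\omega$. If $z$ and $z'$ lie in the distinct balls about $z_t$ and $z_\tau$, then

$$|g(z)-g(z')|\le2M-\omega(z,z_t)-\omega(z',z_\tau)\le\omega(z,z').$$

So $g\in\mathcal G(\mathbb R^n)$, and it reproduces the constructed trajectory.

Counting lattice points in a triangle gives $\sum_jm_j\sim\ln^2L/(2\ln Q\ln(1/\rho))$. Hence $\ln T_L\sim(1-\ln2/\ln Q)\Psi(L)$. Letting $Q$ grow slowly with $L$ completes the proof. ∎

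**Corollary 1.** For a fully actuated plant with $\eta_0=0$, $\mathcal S=\mathbb R^n$, $M>0$ and $\delta=\sigma=0$, the optimal worst-case value of $\mathbb E\mathcal T(r)$ has the following order as $r\to0$.

| Faults | Deterministic control | Randomized control |
|---|---|---|
| Static | $\Theta(X)$ | $\Theta(X/\ln X)$ |
| Fading memory | $\Theta(X)$ | $\Theta(X)$ |

*Proof.* A preliminary feedback turns the plant into $\eta_{t+1}=\xi_t+\Delta_t$. This satisfies Assumption 1 with $K_t=0$, $P_t=I$ and $\alpha=\gamma=1$. Theorems 2 and 4, applied at $r/2$, give the upper bounds. Theorem 5(a)–(c) gives the lower bounds. ∎

**Remark 3.** Let $\lambda\to1$ slowly as $L\to\infty$. Lemma 2 and the formulas for the constants then show that $\ln C_1^2$ and $\ln C_2$, in Theorems 1 and 2, are at most $(1+o(1))\Psi(L)$. When $\mathcal S=\mathbb R^n$, no deterministic controller has a smaller exponent. Indeed, Theorem 5(d) forces $C_1^2\ge T_L/4$. Taking $r=M/(5\beta\sqrt\gamma)$ in (12), it also forces $C_2(1+\log^+(5\beta\sqrt\gamma))\ge T_L$. We do not claim that the product in (12) is optimal jointly in $L$ and $r$.

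## V. Analytical Examples

**A persistent matched fault.** Consider the scalar plant $\eta_{t+1}=\xi_t+\Delta_t$ with $\Delta_t\equiv M>0$. No feedback $\xi_t=K_t\eta_t$ with bounded gains can give $\eta_t\to0$, because $\eta_{t+1}-K_t\eta_t=M$. With $\gamma=\beta=1$, the $L_2$ bound of [1] grows like $M\sqrt T$ and its funnel has radius $M$, even if the fault is learned exactly. Theorem 1 bounds $\|\eta\|$ independently of $T$, and Theorem 2 gives $\eta_t\to0$. Both conclusions hold for every fault in $\mathcal G(\mathbb R)$.

**An unmatched fault.** Consider

$$\eta_1^+=\eta_2+\varphi(\eta_1)+d_1,\qquad\eta_2^+=\xi+d_2,$$

where $\varphi$ is unknown, $L$-Lipschitz, bounded by $M$, and zero at the origin. Assumption 1 holds with $K=0$, $P^{-1}=\operatorname{diag}(1,3)$, $\alpha=1$ and $\gamma=3$. If $\varphi(s)$ is $Ls$ clipped to $[-M,M]$, that controller leaves an equilibrium at $(M,0)$.

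For a model $h$ of $\varphi$ in the same class, put $b=\eta_2+h(\eta_1)$ and $\pi_h=-h(b)$, so that $U=M$. If the model errors are at most $\bar w$, then

$$|b|\le(L+1)|\eta|,\qquad|b^+|\le(L+1)\bar w,\qquad|\eta^+|\le(L+1)|b|+\bar w.$$

So (13) holds with $c=\sqrt3(L+1)^2/\lambda$ and $\beta_*=\sqrt3((L+1)^2+1)$. Theorem 3 gives logarithmic recovery time for every $L$, and $\eta_t\to0$ when $\delta=0$.

## VI. Conclusion

With a learned feedforward term, the DMI of [1] controls the actual system in terms of the residual left by a bounded, cancellable, fading-memory fault. The $L_2$ gain and the funnel coefficient are kept up to a factor $1+\varepsilon$, using a separate learner for each guarantee. The optimal deterministic recovery time is logarithmic in the accuracy. For fully actuated plants with fixed static faults, randomization saves a factor of order exactly $\log\log(1/r)$. Open questions include randomized recovery for underactuated plants and the optimal joint dependence on $L$ and $r$.
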